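# Costs of robust optimization without the Slater condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The costs of robustifying a convex conic problem are known to be at most linear in the size of the uncertainty set if the nominal instance has a Slater point. We study these costs without that condition, for problems with compact domain and Lipschitz data whose robust counterpart is feasible for some positive size $\delta$.

If the uncertainty set shrinks to a point of its relative interior, the costs equal a constant jump plus $O(\delta)$ in each of the following cases: affine or convex analytic uncertainty over any proper cone; concave or at most cubic uncertainty in scalar constraints; and, for an open dense set of nominal parameters, arbitrary Lipschitz uncertainty in linear constraints over hyperbolicity cones. In these cases, costs that vanish at all vanish linearly. For affine uncertainty we also identify the jump and give a sharp non-asymptotic bound.

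If the set shrinks to a boundary point and the uncertainty is affine, the remainder is $O(\sqrt\delta)$ over every hyperbolicity cone. This order is attained over each such cone that is not polyhedral.

## 1 Introduction

A solution of a robust counterpart stays feasible for all parameters in an uncertainty set. The resulting increase of the optimal value is called the costs of robustification. Ben-Tal and Nemirovski [2], Proposition 2.3, bounded these costs linearly in the size of the set for strictly feasible linear problems. Werner [17], Theorems 3.4 and 3.5, obtained the linear order for convex conic problems with Lipschitz uncertainty under the Slater condition. Pang [12], Theorem 5.3, identified the first order term for a unique nominal solution under an interiority condition on the linearized constraints. Chan and Mar [4] proved Lipschitz dependence on the uncertainty set for linear and linear semi-infinite problems under the strong Slater condition.

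All of these results need some form of strict feasibility. Without it, the costs may stay bounded away from zero, see [17], Example 3.2. One might expect many intermediate rates between this jump and linear decay. Indeed, Sturm's error bound [16] for a semidefinite system of singularity degree $k$ only has the exponent $2^{-k}$. For singular semidefinite programs with perturbed coefficients, Sekiguchi and Waki [15] obtain continuity of the optimal value under conditions on ranks and minimal faces.

We show that for the common models of uncertainty there are no intermediate rates around an interior parameter. Let the uncertainty set be contracted by the factor $\delta$ towards the nominal parameter, and let $J$ be the limit of the costs for $\delta\downarrow0$. Under the assumptions of Section 2.1, and if $J$ is finite, the contributions are as follows.

- For an interior nominal parameter, Theorem 3.1 shows that the costs are $J+O(\delta)$ for any combination of five types of constraints. The first type contains the setting of [17]. The other four need no Slater point. Hence mere convergence of the costs to zero is necessary and sufficient for the linear order.
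- For an interior parameter and affine uncertainty, Proposition 3.1 determines $J$ by a finite reduction. Theorem 3.2 gives a sharp explicit bound that involves neither multipliers nor a Lipschitz constant of the constraints.
- For a boundary parameter and affine uncertainty, Theorem 4.1 gives $J+O(\sqrt\delta)$ over all hyperbolicity cones, whatever the singularity degree. By Theorem 4.2, the exponent is exact for each non-polyhedral hyperbolicity cone, and only polyhedral cones always give the linear order.

Counterexamples show that the restrictions on degree and analyticity in Theorem 3.1 cannot be dropped. Under the Slater condition we recover the order found in [17], but we do not refine the first order coefficient of [12].

Section 2 introduces the limit problem and the tools. Section 3 treats interior parameters and Section 4 boundary parameters.

## 2 The local robust counterpart and its limit

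Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and $d_H$ is the Hausdorff distance. We write $y\preceq y'$ if $y'-y$ lies in the cone under consideration.

### 2.1 Setup and general assumptions

Consider the family of problems

$$\min_{x\in X}\ f(x,v)\quad\text{s.t.}\quad g(x,v)\in-K,\qquad v\in U,\tag{$P_v$}$$

under the following standing assumptions.

- The sets $X\subset\mathbb R^n$ and $U\subset\mathbb R^d$ are non-empty, convex and compact. The cone $K\subset\mathbb R^m$ is proper, that is, closed, convex, pointed and with non-empty interior.
- The maps $f$ and $g$ are Lipschitz continuous on $X\times U$. In $x$, the objective $f$ is convex and $g$ is $K$-convex.
- A nominal parameter in $U$ is fixed. Its instance is feasible and has the optimal value $f^*$.

We choose coordinates in the affine hull of $U$ such that the nominal parameter is $0$ and $\operatorname{int}U\neq\emptyset$. We work with the *slack* $s:=-g$, which is $K$-concave in $x$. Fix $L>0$ such that

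$$|f(x,v)-f(x,0)|\le L\delta,\qquad \|s(x,v)-s(x,0)\|\le L\delta$$

for all $x\in X$, $v\in\delta U$ and $\delta\in[0,1]$.

For a convex compact set $V$ with $0\in V\subset U$, the optimal value of the *local robust counterpart* and the *costs of robustification* are

$$F^*(V):=\min\Big\{\max_{v\in V}f(x,v)\ \Big|\ x\in X,\ s(x,v)\succeq0\ \ \forall v\in V\Big\},\qquad c(V):=F^*(V)-f^*,$$

where $\min\emptyset=+\infty$. The feasible set for $V=\delta U$ is denoted by $\Phi_\delta$. These sets are convex and compact, and they grow as $\delta$ decreases.

### 2.2 The limit problem

Put

$$\Phi_+:=\bigcup_{0<\delta\le1}\Phi_\delta,\qquad Z:=\operatorname{cl}\Phi_+\subset\Phi_0,\qquad f_+:=\min_{x\in Z}f(x,0),\qquad J:=f_+-f^*.$$

We call $J\in[0,\infty]$ the *jump*. It is finite exactly if the robust counterpart is feasible for some $\delta>0$. Clearly $F^*(\delta U)\ge f_+$ for $\delta>0$. Moreover, each $x\in\Phi_+$ gives $F^*(\delta U)\le f(x,0)+L\delta$ for small $\delta$. Hence

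$$c(\delta U)\ge J\quad(\delta>0),\qquad\lim_{\delta\downarrow0}c(\delta U)=J.\tag{2.1}$$

If Slater points exist, they belong to $\Phi_+$ and are dense in $\Phi_0$, so that $J=0$. In contrast, minimizing $x$ subject to $vx\le0$ with $X=U=[-1,1]$ gives $Z=\{0\}$ and $J=1$.

The next lemma provides a substitute for the Slater point.

**Lemma 2.1.** *Let $\Phi_+\neq\emptyset$. Then there are $\rho\in(0,1]$, $\bar x\in\Phi_\rho$ and $\sigma>0$ such that $\bar x+\sigma(\bar x-x)\in\Phi_\rho$ for all $x\in Z$. With $M:=1+1/\sigma$,*

$$s(x,v)\preceq M\,s(\bar x,v)\qquad\forall x\in Z,\ v\in\rho U.\tag{2.2}$$

*Proof.* Choose affinely independent points of $\Phi_+$ that span its affine hull. They lie in a common set $\Phi_\rho$. This set then contains a neighborhood of their barycenter $\bar x$ relative to the affine hull. As $Z$ is a bounded subset of that hull, a suitable $\sigma$ exists.

With $x':=\bar x+\sigma(\bar x-x)$ we have $\bar x=(\sigma x+x')/(1+\sigma)$. Concavity and $s(x',v)\succeq0$ give (2.2). □

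Whenever $\Phi_+\ne\emptyset$, we fix such $\bar x,\rho,\sigma,M$. Feasibility will be restored by moving towards $\bar x$, in the way Robinson [13] uses a Slater point.

**Lemma 2.2.** *Let $\Phi_+\neq\emptyset$, $0<\delta\le\rho$ and $t\ge0$, and suppose that*

$$s(x,v)+t\,s(\bar x,v)\succeq0\qquad\forall x\in Z,\ v\in\delta U.\tag{2.3}$$

*Then $d_H(\Phi_\delta,Z)\le t\operatorname{diam}X$ and*

$$c(\delta U)\le J+L\delta+\frac t{1+t}\big(f(\bar x,0)-f_+\big).$$

*Proof.* By concavity, $x_t:=(x+t\bar x)/(1+t)$ lies in $\Phi_\delta$ for each $x\in Z$. Together with $\Phi_\delta\subset Z$ this gives the first claim. For the second, choose $x\in Z$ with $f(x,0)=f_+$. Then use $F^*(\delta U)\le f(x_t,0)+L\delta$ and the convexity of $f(\cdot,0)$. □

Since $s(\bar x,v)\succeq0$, condition (2.3) persists when $t$ is increased. If $K=K_1\times\dots\times K_N$ and $s=(s_1,\dots,s_N)$, it can therefore be checked for each *block* $(s_i,K_i)$ separately. The set $Z$ and the point $\bar x$ always refer to the whole problem.

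### 2.3 Hyperbolicity cones

A homogeneous polynomial $p$ of degree $k$ is *hyperbolic* in the direction $z$ if $p(z)\neq0$ and $\tau\mapsto p(\tau z-y)$ has only real roots for every $y$. These roots $\lambda_1(y)\ge\dots\ge\lambda_k(y)$ are the *eigenvalues* of $y$, and $K=\{y\mid\lambda_k(y)\ge0\}$ is the *hyperbolicity cone*. Polyhedral, Lorentz and semidefinite cones are examples, as are their products.

We only consider proper cones of this kind. We scale $z$ such that the unit ball around it lies in $K$, so that $\pm y\preceq\|y\|z$ for all $y$. Three known facts will be used.

- **(H1)** The polynomial $p$ is hyperbolic in every direction $y\in\operatorname{int}K$, with the same cone (Gårding [5]).
- **(H2)** If $y\preceq y'$, then $\lambda_j(y)\le\lambda_j(y')$ for all $j$ (see [5] and Harvey and Lawson [6]).
- **(H3)** If a polynomial of degree $k$ on $\mathbb R^3$ is hyperbolic in the direction $(1,0,0)$ and equals $1$ there, it has the form $\det(\alpha I+\beta B+\gamma E)$ with real symmetric $k\times k$ matrices $B,E$ (Helton and Vinnikov [7]; Lewis, Parrilo and Ramana [10]).

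The *rank* of $y$ is the number of its non-zero eigenvalues. It is at most $r$ exactly if the $k-r$ lowest coefficients of $p(\tau z-y)$ vanish. This is a system of polynomial equations in $y$. In particular, the rank is lower semicontinuous.

## 3 The costs around an interior parameter

### 3.1 Jump or linear decay

For $v\in\operatorname{int}U$, let $\Phi_+(v)$ be the set of points of $X$ that are feasible for all parameters in some neighborhood of $v$. If $0\in\operatorname{int}U$, then $\Phi_+(0)=\Phi_+$. For a block over a hyperbolicity cone, put

$$r_i(v):=\max\{\operatorname{rank}s_i(x,v)\mid x\in\Phi_+(v)\},$$

with $r_i(v):=-1$ if $\Phi_+(v)=\emptyset$. We call $v$ *rank regular* for the block if $r_i$ is constant near $v$. This notion is in the spirit of the constant rank conditions in [8, 15]. It holds at most parameters automatically, in the following sense.

**Lemma 3.1.** *The rank regular parameters form an open dense subset of $U$.*

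*Proof.* Openness is clear. If $x\in\Phi_+(v)$, then $x\in\Phi_+(v')$ and $\operatorname{rank}s_i(x,v')\ge\operatorname{rank}s_i(x,v)$ for all $v'$ near $v$. So $r_i$ is lower semicontinuous, and it takes finitely many values. In any non-empty open subset of $\operatorname{int}U$, a point at which $r_i$ is largest is therefore rank regular. □

We can now state the main result.

**Theorem 3.1.** *Let the assumptions of Section 2.1 hold, let $0\in\operatorname{int}U$, and let the robust counterpart be feasible for some $\delta>0$. Suppose that each block is of one of the following types.*

*(a) There is an $x\in\Phi_+$ with $g_i(x,0)\in-\operatorname{int}K_i$.*

*(b) For each $x$, the map $g_i(x,\cdot)$ is $K_i$-convex and real analytic on $\operatorname{int}U$. This includes affine uncertainty.*

*(c) $K_i=\mathbb R_+$, and $g_i(x,\cdot)$ is concave for each $x$.*

*(d) $K_i=\mathbb R_+$, and $g_i(x,\cdot)$ is a polynomial of degree at most three for each $x$.*

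*(e) $K_i$ is a hyperbolicity cone, $g_i$ is affine in $x$, and $0$ is rank regular for the block.*

*Then there are $C,\delta_0>0$ such that*

$$d_H(\Phi_\delta,Z)\le C\delta\qquad\text{and}\qquad J\le c(\delta U)\le J+C\delta\qquad\text{for }0<\delta\le\delta_0.$$

*Proof.* By (2.1) and Lemma 2.2, it suffices to prove (2.3) for each block, with $t=O(\delta)$ and $\delta$ small. We drop the index $i$ and put $e:=s(\bar x,0)$. By (2.2),

$$0\preceq s(x,0)\preceq Me\qquad\forall x\in Z.\tag{3.1}$$

*Types (a) and (b).* Let $\mathcal F$ be the face of $K$ with $e\in\operatorname{ri}\mathcal F$, and let $\mathcal E$ be its span. We claim that

$$s(x,v)\in\mathcal E\qquad\forall x\in Z,\ v\in U.\tag{3.2}$$

For type (a), (3.1) gives $e\in\operatorname{int}K$, so $\mathcal E$ is the whole space.

For type (b), let $x\in\Phi_+$. For small $v$, both $s(x,v)$ and $s(x,-v)$ lie in $K$. Concavity of $s$ in $v$ gives

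$$s(x,v)+s(x,-v)\preceq2s(x,0)\preceq2Me.$$

As $\mathcal F$ is a face, $s(x,v)\in\mathcal F$ for all small $v$. The component of $s(x,\cdot)$ orthogonal to $\mathcal E$ is analytic and vanishes near $0$, so it vanishes on $\operatorname{int}U$. Continuity in $(x,v)$ yields (3.2).

Now choose $\eta>0$ such that $e+y\in K$ for all $y\in\mathcal E$ with $\|y\|\le\eta$. Let $t:=2L\delta/\eta\le1$. For $x\in Z$ and $v\in\delta U$, (3.2) gives

$$s(x,v)+t\,s(\bar x,v)=s(x,0)+te+y,\qquad y\in\mathcal E,\quad\|y\|\le(1+t)L\delta\le t\eta.$$

Both $s(x,0)$ and $te+y$ lie in $K$, which proves (2.3).

*Types (c) and (d).* If $e>0$, the block is of type (a). So let $e=0$. By (3.1), for each $x\in\Phi_+$ the function $s(x,\cdot)$ has a local minimum at $0$ with value $0$. For type (c) this function is convex. It is thus non-negative on $U$, and (2.3) holds with $t=0$ by continuity.

For type (d) and $x\in\Phi_+$ we can write

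$$s(x,v)=v^\top A_xv+h_x(v)$$

with a positive semidefinite matrix $A_x$ and a cubic form $h_x$. The coefficients are bounded uniformly in $x$, because $s$ is bounded and $U$ has interior points. Letting $v\to0$ along rays in (2.2) shows that $MA_{\bar x}-A_x$ is positive semidefinite. Hence $\mathcal N:=\ker A_{\bar x}\subset\ker A_x$.

Next, $h_x$ and $\nabla h_x$ vanish on $\mathcal N$. This is the third order condition of Ahmadi and Zhang [1], and we recall the argument. Let $w\in\mathcal N$. Then $s(x,\varepsilon w)=\varepsilon^3h_x(w)$ is non-negative for small $\varepsilon$ of both signs, so $h_x(w)=0$. For every $y\in\mathbb R^d$,

$$0\le s(x,\varepsilon w+\varepsilon^2y)=\varepsilon^4\big(y^\top A_xy+\nabla h_x(w)^\top y\big)+O(|\varepsilon|^5).$$

So the bracket is non-negative for all $y$, which forces $\nabla h_x(w)=0$.

Decompose $v\in\delta U$ as $v=w+y$ with $w\in\mathcal N$ and $y\perp\mathcal N$. On the segment from $w$ to $v$, the Hessian of $h_x$ is $O(\|v\|)$ uniformly in $x$. Taylor's formula at $w$ gives $|h_x(v)|\le C_1\delta\|y\|^2$, with $C_1>0$ independent of $x$, $v$ and $\delta$. Further, $v^\top A_{\bar x}v\ge\alpha\|y\|^2$ for some fixed $\alpha>0$. For $\delta\le\alpha/(2C_1)$ we obtain

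$$s(x,v)\ge-C_1\delta\|y\|^2,\qquad s(\bar x,v)\ge\tfrac\alpha2\|y\|^2.$$

Thus (2.3) holds with $t=2C_1\delta/\alpha$, first on $\Phi_+$ and then on $Z$ by continuity.

*Type (e).* Let $r$ be the constant value of the rank function near $0$. Take $\delta$ so small that $\delta U\subset\operatorname{int}(\rho U)$ and the rank function equals $r$ on $\delta U$. Fix $x\in Z$ and $v\in\delta U$.

For $\tau\in[-\sigma,0]$, the point $\bar x+\tau(x-\bar x)$ lies in $\Phi_\rho\subset\Phi_+(v)$. As $s$ is affine in $x$,

$$\operatorname{rank}\big(\tau s(x,v)+(1-\tau)s(\bar x,v)\big)\le r$$

for these $\tau$. This condition consists of polynomial equations in $\tau$, so it holds for all real $\tau$. Hence $q:=s(x,v)+t\,s(\bar x,v)$ has rank at most $r$ for every $t\ge0$.

If $r=0$, then $q\in K$ already for $t=0$. Otherwise $\lambda_r(e)>0$ by (3.1) and (H2). For $t:=3L\delta/\lambda_r(e)\le1$ we have $q\succeq te-2L\delta z$. By (H2),

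$$\lambda_r(q)\ge t\lambda_r(e)-2L\delta>0.$$

So $q$ has $r$ positive eigenvalues, and the rank bound forces all others to be zero. Therefore $q\in K$. □

The theorem gives a necessary and sufficient condition for linear costs, for uncertainty sets of any shape.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $V$ range over the convex compact sets with $0\in V\subset U$. The following are equivalent.*

*(i) $c(V)\to0$ as $\operatorname{diam}V\to0$.*

*(ii) Some optimal solution of the nominal instance lies in $Z$.*

*(iii) There is a $C'$ such that $c(V)\le C'\operatorname{diam}V$ whenever $\operatorname{diam}V$ is small enough.*

*Proof.* Statement (ii) means $J=0$, so it follows from (i) by (2.1). If $U$ contains the ball of radius $\varepsilon$ around $0$, then $V\subset\delta U$ for $\delta=\operatorname{diam}V/\varepsilon$. Since $c$ is monotone, Theorem 3.1 shows that (ii) implies (iii). Clearly (iii) implies (i). □

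**Corollary 3.2.** *In the setting of Section 2.1, let $K$ be a hyperbolicity cone and let $g$ be affine in $x$. For every nominal parameter in an open dense subset of $U$, either the robust counterpart is infeasible for all $\delta>0$, or the conclusions of Theorem 3.1 and Corollary 3.1 hold.*

*Proof.* Combine Lemma 3.1 with type (e). □

**Remark 3.1.** Under the Slater condition, the whole constraint is of type (a) and $J=0$. So Corollary 3.1 contains the linear order of [17], Theorems 3.4 and 3.5. Corollary 3.2 covers LPs, SOCPs and SDPs with arbitrary Lipschitz uncertainty, including families in which no instance has a Slater point.

### 3.2 Affine uncertainty

For affine uncertainty, the set $Z$ and hence $J$ can be found without solving a robust problem. The procedure is a variant of the facial reduction of Borwein and Wolkowicz [3]. Put $X_0:=\Phi_0$. If $X_j\ne\emptyset$, let $\mathcal F_j$ be the smallest face of $K$ containing $s(X_j,0)$, let $\mathcal E_j$ be its span, and put

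$$X_{j+1}:=\{x\in X_j\mid s(x,v)\in\mathcal E_j\ \ \forall v\in U\}.$$

If $X_j=\emptyset$, put $X_{j+1}:=\emptyset$.

**Proposition 3.1.** *Let the assumptions of Section 2.1 hold, let $0\in\operatorname{int}U$, and let $g$ be affine in $v$. Then $Z=X_{n+1}$. Moreover, $c(\delta U)=O(\delta)$ holds for every admissible objective $f$ if and only if*

$$g(x,v)\in\mathcal E_0\qquad\forall x\in\Phi_0,\ v\in U.\tag{3.3}$$

*Proof.* We use the following observation. Let an affine map of $v$ be $K$-valued near $0$, and let its value at $0$ lie in a face. Then all its values lie in the span of that face, since the value at $0$ is the midpoint of the values at $\pm v$. By induction, this gives $\Phi_+\subset X_j$ for all $j$.

Suppose that $X_j$ is convex and compact. For $x,x'\in X_j$ and $\tau\in[0,1]$, the map

$$v\mapsto s(\tau x+(1-\tau)x',v)-\tau s(x,v)-(1-\tau)s(x',v)$$

is affine and $K$-valued. Its value at $0$ lies in $K\cap\mathcal E_j=\mathcal F_j$, so all its values lie in $\mathcal E_j$. Thus $s(\cdot,v)$ is affine on $X_j$ modulo $\mathcal E_j$. Consequently, $X_{j+1}$ is empty or the intersection of $X_j$ with an affine subspace. Each strict inclusion lowers the dimension, so $X_{n+2}=X_{n+1}$. As this set is closed, it contains $Z$.

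For the converse, let $j=n+1$ and $x\in X_j$. Choose a convex combination $e_0=\sum_l\alpha_ls(x_l,0)$ with $x_l\in X_j$ that lies in $\operatorname{ri}\operatorname{conv}s(X_j,0)$. Then $e_0\in\operatorname{ri}\mathcal F_j$, see [14], Section 18. For $\tau\in(0,1]$, the point $y:=(1-\tau)x+\tau\sum_l\alpha_lx_l\in X_j$ satisfies

$$s(y,0)-\tau e_0\in K\cap\mathcal E_j=\mathcal F_j.$$

Hence $s(y,0)\in\operatorname{ri}\mathcal F_j$. Since $s(y,\cdot)$ takes its values in $\mathcal E_j$, we get $y\in\Phi_+$. Letting $\tau\downarrow0$ gives $x\in Z$.

Finally, (3.3) means $X_1=X_0$, which is equivalent to $Z=\Phi_0$. In that case $J=0$ for every objective, and Theorem 3.1 applies. Otherwise $Z$ is empty, or a point of $\Phi_0$ can be strictly separated from $Z$. In both cases some linear objective has $J>0$. □

The Slater condition is the special case $\mathcal E_0=\mathbb R^m$ of (3.3). We now turn to a non-asymptotic bound.

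**Theorem 3.2.** *Let the assumptions of Section 2.1 hold, let $g$ be affine in $v$, and let $-\beta U\subset U$ for some $\beta\in(0,1]$. Suppose that $\Phi_+\neq\emptyset$, and let $x_+$ minimize $f(\cdot,0)$ over $Z$. Take any $\rho\in(0,1]$, $\sigma>0$ and $\bar x$ such that $\bar x$ and $\bar x+\sigma(\bar x-x_+)$ lie in $\Phi_\rho$; such data exist by Lemma 2.1. Let $L_f\ge0$ satisfy $f(x,v)-f(x,0)\le L_f\delta$ on $X\times\delta U$ for all $\delta\in[0,1]$. Then, for $0<\delta\le\rho$,*

$$c(\delta U)\le J+L_f\delta+\frac{\kappa\delta}{\rho+(\kappa-1)\delta}\big(f(\bar x,0)-f_+\big),\qquad\kappa:=\Big(1+\frac1\sigma\Big)\Big(1+\frac1\beta\Big).$$

*For all $\beta,\sigma,\rho,L_f$ there is a linear problem with $f(\bar x,0)>f_+$ for which equality holds on the whole interval.*

*Proof.* For $\delta=\rho$, use the feasible point $\bar x$. Otherwise put $\theta:=\delta/\rho<1$ and $M:=1+1/\sigma$. As in the proof of Lemma 2.1, the affine map

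$$q(w):=Ms(\bar x,w)-s(x_+,w)$$

is $K$-valued on $\rho U$.

Let $v=\theta w$ with $w\in\rho U$. We have $(\beta+\theta)q(0)=\beta q(v)+\theta q(-\beta w)$ and $s(\bar x,v)\succeq(1-\theta)s(\bar x,0)$. Together with $s(x_+,0)\succeq0$, this gives

$$q(v)\preceq\Big(1+\frac\theta\beta\Big)q(0)\preceq\Big(1+\frac\theta\beta\Big)Ms(\bar x,0)\preceq\frac{1+\theta/\beta}{1-\theta}\,Ms(\bar x,v).$$

Rearranging yields $s(x_+,v)+t\,s(\bar x,v)\succeq0$ for $t=\kappa\theta/(1-\theta)$. Hence $(x_++t\bar x)/(1+t)\in\Phi_\delta$, and the bound follows as in Lemma 2.2. Example 3.1 shows the sharpness. □

**Example 3.1.** Let $X=[0,1+\sigma]$, $U=[-\beta,1]$, $K=\mathbb R_+$, $f(x,v)=x+L_fv$ and

$$s(x,v)=x(1-v/\rho)-(1-x)\kappa v/\rho.$$

The slacks $s(1,v)=1-v/\rho$ and $s(1+\sigma,v)=(1+\sigma)(1+v/(\beta\rho))$ are non-negative on $\rho U$. For $\delta\le\rho$, a point $x\in[0,1]$ lies in $\Phi_\delta$ exactly if $x\ge\kappa\delta/(\rho+(\kappa-1)\delta)$. Thus $x_+=0$ and $J=0$, and the bound of Theorem 3.2 with $\bar x=1$ is attained.

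### 3.3 Limits of the linear order

In the next three examples, $X=[0,1]$, $f(x,v)=x$ and $f^*=0$. The costs tend to zero in each of them, but slowly. The first one shows that analyticity in type (b) cannot be weakened to smoothness.

**Example 3.2.** Let $(\alpha_j)$ be any decreasing null sequence in $(0,1)$. Let $\varphi$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and is positive elsewhere. For $U=[-1,1]$ and $K=\mathbb R_+$, put

$$g(x,v):=\sum_{j\ge1}2^{-j}\varphi(\alpha_j-x)\,\varphi(v-2^{-j-1}).$$

This function is $C^\infty$ and convex in each variable. A point $x$ lies in $\Phi_\delta$ exactly if $x\ge\alpha_j$ whenever $2^{-j-1}<\delta$. Hence $c(2^{-j}U)=\alpha_j$, so the decay can be arbitrarily slow.

The second example shows that no uniform Hölder exponent remains if degree three in type (d) is replaced by degree four.

**Example 3.3.** Let $k\ge3$, $K=\mathbb R_+$ and $v=(a_1,\dots,a_k,b_1,\dots,b_k)\in U=[-1,1]^{2k}$. Let $Q=Q(v)$ be the Euclidean norm of the vector with the entries

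$$a_{j+1}-a_1a_j,\quad b_{j+1}-b_1b_j\quad(1\le j<k),\qquad b_k-a_1a_k.$$

The slack

$$s(x,v):=Q^2+(xa_1^2-b_1^2)\,a_k^2$$

is affine in $x$ and of degree four in $v$.

We claim that each $x>0$ lies in $\Phi_+$. Telescoping gives $|a_k-a_1^k|\le kQ$ and $|b_1^k-a_1^{k+1}|\le2kQ$. If $b_1^2\le xa_1^2$, then $s(x,v)\ge0$. Otherwise $|a_1|^k\le x^{-k/2}|b_1|^k$. For $|a_1|\le x^{k/2}/2$ this implies $|a_1|^{k+1}\le|b_1|^k/2$, and therefore

$$|b_1|^k\le4kQ,\qquad|a_k|\le(4kx^{-k/2}+k)\,Q.$$

So $b_1^2a_k^2\le Q^2$ for small $v$. This proves the claim, and $J=0$.

On the other hand, let $\tau:=\delta^{1/k}$, $a_j:=\tau^{kj}$ and $b_j:=\tau^{(k+1)j}$. This parameter lies in $\delta U$, has $Q=0$ and forces $x\ge\tau^2$. Hence $c(\delta U)\ge\delta^{2/k}$.

Over a Lorentz cone, degree two already has the same effect.

**Example 3.4.** Keep $U$ and $s$ from Example 3.3. Let $\zeta(v):=(v,v\otimes v)$, so that $\|\zeta(v)\|^2=\|v\|^2(1+\|v\|^2)$. We have $s(1,v)=\zeta(v)^\top P\zeta(v)$ for a symmetric matrix $P$. Choose $\varepsilon>0$ and $S$ with $I-\varepsilon P=S^\top S$.

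Over the rotated Lorentz cone $\{(\alpha,\gamma,y)\mid\alpha,\gamma\ge0,\ \alpha\gamma\ge\|y\|^2\}$, consider the slack

$$\Big(\|v\|^2,\ 1+\|v\|^2,\ \big(S\zeta(v),\ \sqrt\varepsilon\,(1-x)a_1a_k\big)\Big).$$

It is affine in $x$ and quadratic in $v$, and it satisfies $\alpha\gamma-\|y\|^2=\varepsilon\,s(2x-x^2,v)$. Hence $J=0$ and $c(\delta U)\ge\frac12\delta^{2/k}$.

The last two examples also show that the exceptional parameters in Corollary 3.2 do occur.

## 4 The costs around a boundary parameter

One-sided uncertainty, such as $U=[0,1]$, places the nominal parameter on the boundary of $U$. The geometry of the cone then matters even for affine uncertainty.

**Example 4.1.** Let $K=\operatorname{cl}\{y\in\mathbb R^3\mid y_2>0,\ y_3\ge y_2\exp(y_1/y_2)\}$ be the exponential cone. Let $X=U=[0,1]$, $f(x,v)=x$ and $s(x,v)=(v,xv,x)$. For $v>0$, the constraint reads $x>0$ and $v\le\exp(-1/x)$. Thus $c(\delta U)=1/\ln(1/\delta)$ for small $\delta$. Logarithmic rates are also known from the error bounds for this cone [11].

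To exclude such behavior for hyperbolicity cones, we compare the cone $K+\mathbb Re$ of feasible directions at $e\in K$ with its closure $T(e)$.

**Lemma 4.1.** *Let $K$ be a proper hyperbolicity cone, let $e\in K\setminus\{0\}$, and let $\lambda$ be the smallest positive eigenvalue of $e$. If $b\in T(e)$ and $-y\preceq b\preceq y\preceq Rz$ with $R>0$, then*

$$b+\tau y+\frac{2R}{\lambda\tau}\,e\succeq0\qquad\forall\tau\in(0,1].$$

*Proof.* By scaling, let $R=1$. We may assume $y\in\operatorname{int}K$; otherwise use $(1-\varepsilon)y+\varepsilon z$ and let $\varepsilon\downarrow0$. By (H1), we can apply (H3) to $p(\alpha y+\beta b+\gamma e)/p(y)$. This gives symmetric matrices $B,E$ with

$$\alpha y+\beta b+\gamma e\in K\iff\alpha I+\beta B+\gamma E\text{ is positive semidefinite}.\tag{4.1}$$

In particular, $E\succeq0$ and $\|B\|\le1$. We write matrices in block form, with index 1 for the range of $E$ and index 2 for its kernel.

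For each $\varepsilon>0$ we have $b+\varepsilon y\in K+\mathbb Re$, because $b\in T(e)$ and $y\in\operatorname{int}K$. By (4.1), $B_{22}+\varepsilon I\succeq0$. Hence $B_{22}\succeq0$.

Next let $r:=\operatorname{rank}e$ and $0<\gamma<\lambda$. Choose $\varepsilon>0$ with $\varepsilon z\preceq y\preceq z$. By (H2),

$$\lambda_j(e-\gamma y)\ge\lambda-\gamma>0\quad(j\le r),\qquad\lambda_j(e-\gamma y)\le-\gamma\varepsilon<0\quad(j>r).$$

So $p(e-\gamma y)\neq0$, and $\gamma$ is not an eigenvalue of $E$. This shows $E_{11}\succeq\lambda I$.

For any vector $\xi=(\xi_1,\xi_2)$ it follows that

$$\xi^\top\Big(B+\tau I+\frac2{\lambda\tau}E\Big)\xi\ \ge\ \frac1\tau\|\xi_1\|^2-2\|\xi_1\|\|\xi_2\|+\tau\|\xi_2\|^2\ \ge\ 0.$$

The claim follows from (4.1). □

**Theorem 4.1.** *Let the assumptions of Section 2.1 hold, with the nominal parameter anywhere in $U$. Let $g$ be affine in $v$, and let the robust counterpart be feasible for some $\delta>0$. If $K$ is a hyperbolicity cone, there are $C,\delta_0>0$ such that*

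$$d_H(\Phi_\delta,Z)\le C\sqrt\delta\qquad\text{and}\qquad J\le c(\delta U)\le J+C\sqrt\delta\qquad\text{for }0<\delta\le\delta_0.$$

*If $K$ is polyhedral, $\sqrt\delta$ can be replaced by $\delta$.*

*Proof.* We verify (2.3). Put $e:=s(\bar x,0)$ and note that (3.1) still holds. For $x\in Z$ and $w\in\rho U$, let

$$a:=s(\bar x,w)\succeq0,\qquad b:=s(x,w),\qquad y:=2Ma-b.$$

If $x\in\Phi_+$, then $(1-\varepsilon)s(x,0)+\varepsilon b=s(x,\varepsilon w)\succeq0$ for small $\varepsilon>0$. By (3.1), $b\in K+\mathbb Re$. Continuity gives $b\in T(e)$ for all $x\in Z$. If $e=0$, then $T(e)=K$ and (2.3) holds with $t=0$. So let $e\neq0$.

By (2.2) we have $-y\preceq b\preceq y$. As $s$ is bounded, $y\preceq Rz$ with $R>0$ independent of $x$ and $w$. For $0<\tau\le\frac12$, Lemma 4.1 gives $(1-\tau)b+2M\tau a+\frac{2R}{\lambda\tau}e\succeq0$. Dividing by $1-\tau$ and using $a,e\succeq0$, we get

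$$b+4M\tau a+\frac{4R}{\lambda\tau}\,e\succeq0.$$

Put $\theta:=\delta/\rho$, $\tau:=\sqrt{2R\theta/(M\lambda)}$ and $t:=4M\tau$. For small $\delta$ we have $\theta,\tau\le\frac12$. Every $v\in\delta U$ has the form $\theta w$ with $w\in\rho U$, and

$$s(x,v)+t\,s(\bar x,v)=(1-\theta)\big(s(x,0)+te\big)+\theta(b+ta)\succeq\Big(2M\tau-\frac{4R\theta}{\lambda\tau}\Big)e=0.$$

Thus (2.3) holds with $t=O(\sqrt\delta)$, and Lemma 2.2 applies.

If $K$ is polyhedral, write the constraint as finitely many scalar inequalities $s_i\ge0$. If $s_i(\bar x,0)>0$, the argument for type (a) in Theorem 3.1 gives $t=O(\delta)$; it does not use $0\in\operatorname{int}U$. Otherwise $s_i(x,0)=0$ on $Z$. For $x\in\Phi_+$, the function $s_i(x,\cdot)$ is then linear and non-negative on some $\delta U$, hence on $U$. So $t=0$ suffices for this inequality. □

For the converse we need a classical characterization of polyhedral cones, cf. Klee [9]. We include a proof.

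**Lemma 4.2.** *If $D\subset\mathbb R^m$ is a closed convex cone and $D+\mathbb Re$ is closed for all $e\in D$, then $D$ is polyhedral.*

*Proof.* We use induction on $m$. If $D$ contains a line, factor it out and apply the induction hypothesis. Otherwise $D=\{0\}$, or $D$ has a compact base $D\cap H$ for a hyperplane $H$.

For $e\in D\cap H$, the cone $D_e:=D+\mathbb Re$ is closed and contains a line. It inherits the assumption, since $D_e+\mathbb R(y+\mu e)=D+\mathbb R(e+y)$ for $y\in D$ and $\mu\in\mathbb R$. By the first case, $D_e$ is finitely generated. Each generator is a feasible direction of $D$ at $e$, so $D$ and $D_e$ coincide near $e$.

Thus every point of the base has a neighborhood that contains only finitely many of its extreme points. By compactness, the base is a polytope. □

**Theorem 4.2.** *Let $K$ be a proper cone that is not polyhedral. Then there is a problem with $X=U=[0,1]$, $f(x,v)=x$ and $g$ affine in each of $x$ and $v$, such that*

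$$c(\delta U)\to0\qquad\text{and}\qquad c(\delta U)/\delta\to\infty\qquad(\delta\downarrow0).$$

*If $K$ is a hyperbolicity cone, these costs are of exact order $\sqrt\delta$.*

*Proof.* By Lemma 4.2, there are $e\in K$ and $b\in T(e)\setminus(K+\mathbb Re)$. With $z\in\operatorname{int}K$, put

$$s(x,v):=xe+v(b+xz).$$

Then $f^*=0$. For $\delta>0$, a point $x$ lies in $\Phi_\delta$ exactly if

$$b+xz+(x/\delta)\,e\in K.\tag{4.2}$$

For $x>0$ we have $b+xz\in K+\mathbb Re$, so (4.2) holds for small $\delta$. Hence $x_\delta:=\min\Phi_\delta=c(\delta U)$ tends to $0$. If $x_\delta/\delta$ had a finite cluster point, (4.2) would give $b\in K+\mathbb Re$. This proves the first claim.

Now let $K$ be a hyperbolicity cone, and use the representation (4.1) with $y=z$. As before, $E\succeq0$ and $B_{22}\succeq0$. If $\ker B_{22}\subset\ker B_{12}$, the Schur complement criterion would give $B+\mu E\succeq0$ for large $\mu$. This contradicts the choice of $b$. So there is a unit vector $\xi$ with $E\xi=0$, $\xi^\top B\xi=0$ and $B\xi\neq0$.

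By (4.2), the matrix $W:=B+x_\delta I+(x_\delta/\delta)E$ is positive semidefinite. Therefore

$$\|B\xi\|^2\le\|W\xi\|^2\le\|W\|\,\xi^\top W\xi\le\Big(\|B\|+x_\delta+\frac{x_\delta}\delta\|E\|\Big)x_\delta.$$

As $x_\delta\to0$, this gives $\liminf_{\delta\downarrow0}x_\delta^2/\delta>0$. The matching upper bound is Theorem 4.1. □

## 5 Summary

The Slater condition has two effects on the costs of robustification: it excludes a jump, and it yields the linear order. Around an interior parameter, and for the constraint types of Theorem 3.1, the second effect does not depend on it. Once the robust counterpart is feasible, the costs approach their limit linearly. The admissible polynomial degree is exactly three for scalar constraints and exactly one for general cones, unless further structure such as convex uncertainty is present.

Around a boundary parameter and under affine uncertainty, the worst order is $\delta$ for polyhedral cones and $\sqrt\delta$ for all other hyperbolicity cones. We have not determined the worst order for the remaining cones. By Example 4.1, it need not be a power of $\delta$.

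## References

[1] Ahmadi, A.A., Zhang, J.: Complexity aspects of local minima and related notions. Advances in Mathematics **397**, 108119 (2022)

[2] Ben-Tal, A., Nemirovski, A.: Robust convex optimization. Mathematics of Operations Research **23**(4), 769–805 (1998)

[3] Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. Journal of Mathematical Analysis and Applications **83**, 495–530 (1981)

[4] Chan, T.C.Y., Mar, P.A.: Stability and continuity in robust linear and linear semi-infinite optimization. arXiv:1509.06640 (2015)

[5] Gårding, L.: An inequality for hyperbolic polynomials. Journal of Mathematics and Mechanics **8**, 957–965 (1959)

[6] Harvey, F.R., Lawson, H.B.: Gårding's theory of hyperbolic polynomials. Communications on Pure and Applied Mathematics **66**(7), 1102–1128 (2013)

[7] Helton, J.W., Vinnikov, V.: Linear matrix inequality representation of sets. Communications on Pure and Applied Mathematics **60**(5), 654–674 (2007)

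[8] Janin, R.: Directional derivative of the marginal function in nonlinear programming. Mathematical Programming Study **21**, 110–126 (1984)

[9] Klee, V.: Some characterizations of convex polyhedra. Acta Mathematica **102**, 79–107 (1959)

[10] Lewis, A.S., Parrilo, P.A., Ramana, M.V.: The Lax conjecture is true. Proceedings of the American Mathematical Society **133**(9), 2495–2499 (2005)

[11] Lindstrom, S.B., Lourenço, B.F., Pong, T.K.: Error bounds, facial residual functions and applications to the exponential cone. arXiv:2010.16391 (2020)

[12] Pang, C.H.J.: First order dependence on uncertainty sets in robust optimization. arXiv:1006.1818 (2010)

[13] Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM Journal on Control **13**, 271–273 (1975)

[14] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[15] Sekiguchi, Y., Waki, H.: Perturbation analysis of singular semidefinite programs and its applications to control problems. arXiv:1607.05568 (2016)

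[16] Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM Journal on Optimization **10**(4), 1228–1248 (2000)

[17] Werner, R.: Costs and benefits of robust optimization. Preprint, Optimization Online (2010)
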